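# Short proofs of semidefinite formulas for convex envelopes of quadratic and some bivariate polynomial functions over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli showed that the value and a supporting hyperplane of the convex envelope of a quadratic function over a polytope are returned by a copositive problem. He also showed that a semidefinite problem suffices when the maximal faces on which the function is strictly convex have at most four vertices, and for a class of bivariate polynomials. We give short, self-contained proofs of these results, which use only the optimality conditions at a minimum point. In the quadratic case one identity replaces Diananda's theorem and removes the bound on the number of vertices, although the problem may be large if the dimension is not fixed. For bivariate polynomials we only assume that the Hessian is nowhere positive definite in the interior of the polytope.

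KEYWORDS: convex envelopes, semidefinite programming, copositive matrices, quadratic functions, sums of squares.

## 1 Introduction

Let $f$ be a continuous function over a polytope $P\subset\mathbb{R}^n$. Its convex envelope is the pointwise supremum of its affine underestimators. Thus, if we fix $\mathbf{x}_0\in P$ and write $\ell(\mathbf{x})=\boldsymbol{\alpha}^T(\mathbf{x}-\mathbf{x}_0)+\gamma$, then

$$conv_{f,P}(\mathbf{x}_0)=\sup\{\gamma \ :\ \ell\le f \text{ over } P\}. \tag{1}$$

An optimal $\ell$ gives both the value of the envelope and a supporting hyperplane at $\mathbf{x}_0$. The task is to replace the infinitely many constraints in (1) with finitely many conic ones.

The bilinear term has been treated over rectangles [11], over triangles [1] and, recently, over nonconvex polygons [6]. Functions whose envelope is generated by finitely many compact convex sets are studied in [7]. Our subject is the following group of results by Locatelli [9] (see also [10]):

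- *quadratic functions*: (1) is a copositive problem, and copositivity need only be imposed on the submatrices associated with the maximal faces over which $f$ is strictly convex [9, Theorems 3.1 and 3.2];
- *quadratic functions for which these faces have at most four vertices*: (1) is a semidefinite problem [9, Corollary 3.1];
- *bivariate polynomials*: (1) is a semidefinite problem if the Hessian has a negative eigenvalue throughout the interior of $P$, and $f$ is concave or strictly convex along each edge [9, Theorem 4.1].

The two semidefinite results rest on outside theorems. The first uses Diananda's theorem [4] that a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative one. The second uses the Markov–Lukács description of the polynomials that are nonnegative over an interval (see [2]), with separate cases for even and odd degree. The same description is used, after a reduction to the boundary, in the recent paper [14].

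A different route for quadratic functions is due to Santana and Dey [13], who prove that the convex hull of a quadric intersected with a polytope is second-order cone representable. Hence the existence of *some* conic formulation for every quadratic function is known. Their proof goes through canonical forms, a case analysis and an induction on the dimension, and it relies on results about reverse convex sets and convex hulls of unions.

Here we prove all the listed results of [9] without any of these tools, and under weaker assumptions. The main point is that the matrices to which Diananda's theorem is applied come from functions that are convex over a face. The tangent plane at a minimum point then displays the required decomposition, whatever the order of the matrix. For polynomials we keep the plan of [9], namely edges followed by sums of squares, and the gain is more modest. We parametrize each edge by the whole real line, so that the interval theorem, the parity cases and the assumption on the edges all disappear.

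The individual devices are not new.

- The work closest to our quadratic argument is that of Gökmen and Yıldırım [5, Section 4.2]. They use the KKT conditions to show that the doubly nonnegative relaxation is exact for a quadratic form which is convex over the unit simplex. This is equivalent to the decomposition we need on a single face, and identity (4) below is a direct geometric form of that fact.
- The perturbation in Lemma 2.1 is the usual one from proofs of the weak maximum principle.
- The substitution in Section 4 is the Goursat transform (see [12]) followed by squaring the variable. The sum-of-squares argument there is classical, as is the use of Gram matrices [3].

Our contribution is to combine these devices into a short proof, and to show that the semidefinite problem of [9, Corollary 3.1] is exact for every quadratic form over every polytope.

Section 2 reduces the constraint in (1) to some faces of $P$. Quadratic forms are treated in Section 3 and bivariate polynomials in Section 4. Section 5 contains some final remarks.

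## 2 Affine underestimators and the faces of a polytope

Throughout the paper $\mathbf{v}_1,\ldots,\mathbf{v}_t$ are the vertices of $P$, $D$ is its diameter, and $q=f-\ell$. The faces of $P$ include the vertices and $P$ itself.

Let $f$ be twice continuously differentiable in a neighborhood of $P$. We call a face $G$ *relevant* if there is a point $\mathbf{z}$ in its relative interior such that $\mathbf{d}^T\nabla^2f(\mathbf{z})\mathbf{d}>0$ for all $\mathbf{d}\ne\mathbf{0}$ parallel to $G$. In particular, every vertex is relevant.

**Lemma 2.1** *If $\ell\le f$ over every relevant face, then $\ell\le f$ over $P$.*

**Proof.** Suppose that $q(\mathbf{y})<0$ for some $\mathbf{y}\in P$. Choose $\varepsilon>0$ with $q(\mathbf{y})+\varepsilon D^2<0$, and let $\mathbf{z}$ minimize $q(\mathbf{x})-\varepsilon\|\mathbf{x}-\mathbf{y}\|^2$ over $P$. Then $q(\mathbf{z})\le q(\mathbf{y})+\varepsilon D^2<0$. Let $G$ be the face with $\mathbf{z}$ in its relative interior. The second-order necessary condition gives $\mathbf{d}^T\nabla^2f(\mathbf{z})\mathbf{d}\ge2\varepsilon\|\mathbf{d}\|^2$ for all $\mathbf{d}$ parallel to $G$. So $G$ is relevant and $q(\mathbf{z})<0$, a contradiction. □

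In [9] the supremum in (1) is written as a maximum without comment. The next observation justifies this, also when $\mathbf{x}_0$ is on the boundary of $P$. It follows from [8], but we include a proof. Its only role is to allow us to write "max" below.

**Observation 2.1** *If $f$ is Lipschitz over $P$, the supremum in (1) is attained.*

**Proof.** Let $G$ be the face with $\mathbf{x}_0$ in its relative interior. Consider the affine functions on $G$ that are at most $f$ over $G$ and at least $\min_P f$ at $\mathbf{x}_0$. They form a nonempty closed set. This set is bounded, because $\mathbf{x}_0$ is a convex combination of all the vertices of $G$ with positive weights. Take a member $\ell_0$ with the largest value at $\mathbf{x}_0$, and extend it affinely to $\mathbb{R}^n$. Then $\ell_0(\mathbf{x}_0)\ge conv_{f,P}(\mathbf{x}_0)$.

Let $h$ be an affine function that vanishes on $G$ and is at least $1$ at all the other vertices. Write $\mathbf{x}\in P$ as a convex combination of vertices, and replace those outside $G$ with $\mathbf{x}_0$. This gives $\mathbf{x}'\in G$ with $\|\mathbf{x}-\mathbf{x}'\|\le Dh(\mathbf{x})$. If $L$ is a Lipschitz constant of $f-\ell_0$ over $P$, then $(f-\ell_0)(\mathbf{x})\ge-LDh(\mathbf{x})$. So $\ell_0-LDh$ is feasible in (1), and its value at $\mathbf{x}_0$ is $\ell_0(\mathbf{x}_0)$. □

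## 3 The case of quadratic forms

Let $f(\mathbf{x})=\mathbf{x}^T\mathbf{A}\mathbf{x}$ with $\mathbf{A}$ symmetric. This covers all quadratic functions, since an affine term is simply added to the envelope. We denote by $\mathcal{C}_k$, $\mathcal{P}_k$ and $\mathcal{N}_k$ the cones of symmetric matrices of order $k$ that are, respectively, copositive ($\boldsymbol{\lambda}^T\mathbf{Q}\boldsymbol{\lambda}\ge0$ for all $\boldsymbol{\lambda}\ge\mathbf{0}$), positive semidefinite, and entrywise nonnegative.

The matrix used in [9] is the matrix $\mathbf{M}=\mathbf{M}(\boldsymbol{\alpha},\gamma)$ of order $t$ with entries

$$M_{ij}=\mathbf{v}_i^T\mathbf{A}\mathbf{v}_j-\tfrac12\left[\ell(\mathbf{v}_i)+\ell(\mathbf{v}_j)\right]. \tag{2}$$

It depends affinely on $(\boldsymbol{\alpha},\gamma)$, and it satisfies

$$\boldsymbol{\lambda}^T\mathbf{M}\boldsymbol{\lambda}=q\Big(\sum_i\lambda_i\mathbf{v}_i\Big)\qquad\text{whenever }\ \sum_i\lambda_i=1. \tag{3}$$

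Since the Hessian is constant, the relevant faces are exactly those over which $f$ is strictly convex. Let $\mathcal{F}$ be the set of those which are maximal with respect to inclusion. For $F\in\mathcal{F}$, let $I_F$ be the index set of the vertices of $F$, and let $\mathbf{M}_F$ be the corresponding principal submatrix of $\mathbf{M}$.

**Theorem 3.1** *For every quadratic form $f$, every polytope $P$ and every $(\boldsymbol{\alpha},\gamma)$, the following are equivalent:*

(a) *$\ell\le f$ over $P$;*

(b) *$\mathbf{M}\in\mathcal{C}_t$;*

(c) *$\mathbf{M}_F\in\mathcal{C}_{|I_F|}$ for all $F\in\mathcal{F}$;*

(d) *$\mathbf{M}_F\in\mathcal{P}_{|I_F|}+\mathcal{N}_{|I_F|}$ for all $F\in\mathcal{F}$.*

**Proof.** By (3) and homogeneity, (a) is equivalent to (b). In the same way, (c) says that $q\ge0$ over every $F\in\mathcal{F}$, so (c) implies (a) by Lemma 2.1. Clearly (d) implies (c).

It remains to show that (a) implies (d). Let $\mathbf{z}$ minimize $q$ over $F\in\mathcal{F}$, and consider the tangent plane

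$$T(\mathbf{x})=q(\mathbf{z})+\nabla q(\mathbf{z})^T(\mathbf{x}-\mathbf{z})=2\mathbf{z}^T\mathbf{A}\mathbf{x}-\mathbf{z}^T\mathbf{A}\mathbf{z}-\ell(\mathbf{x}).$$

We have $q(\mathbf{z})\ge0$ by (a), and $\nabla q(\mathbf{z})^T(\mathbf{x}-\mathbf{z})\ge0$ for $\mathbf{x}\in F$ by minimality. Hence $T\ge0$ over $F$. Expanding the right-hand side and comparing with (2), we see that for $i,j\in I_F$

$$M_{ij}=(\mathbf{v}_i-\mathbf{z})^T\mathbf{A}(\mathbf{v}_j-\mathbf{z})+\tfrac12\left[T(\mathbf{v}_i)+T(\mathbf{v}_j)\right]. \tag{4}$$

The first terms form a Gram matrix, because $\mathbf{A}$ defines an inner product on the directions parallel to $F$. This matrix is therefore positive semidefinite. The second terms are nonnegative. □

Inserting (b) or (c) into (1) gives Theorems 3.1 and 3.2 of [9]. Inserting (d) gives Corollary 3.1 of [9], now without the assumption $|I_F|\le4$.

**Corollary 3.1** *For every quadratic form $f$, every polytope $P$ and every $\mathbf{x}_0\in P$,*

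$$\begin{array}{rl} conv_{f,P}(\mathbf{x}_0)= & \max\ \gamma\\ & \mathbf{M}_F(\boldsymbol{\alpha},\gamma)\in\mathcal{P}_{|I_F|}+\mathcal{N}_{|I_F|}\quad\forall\ F\in\mathcal{F}.\end{array} \tag{5}$$

*Each optimal solution of this semidefinite problem defines a supporting hyperplane of the envelope at $\mathbf{x}_0$.*

For example, let $f=x_1^2+x_2^2-x_3^2$, and let $P$ be the product of an $m$-gon and an interval of the $x_3$-axis. Then $\mathcal{F}$ consists of the two bases, and (5) is exact for every $m$, whereas [9, Corollary 3.1] requires $m\le4$.

Every face is determined by at most $n+1$ of its vertices, so for fixed $n$ the size of (5) is polynomial in $t$. If $n=2$ and $f$ is nonconvex, there are $O(t)$ blocks, each of order at most two. We claim no polynomial bound when $n$ varies.

## 4 The case of bivariate polynomials

Let $P\subset\mathbb{R}^2$, and let $f$ be a polynomial of degree at most $d$, where $d\ge1$. If $P$ is a segment or a point, we regard it as its own only edge. We make a single assumption.

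**Condition 1** The Hessian of $f$ is not positive definite at any interior point of $P$.

This holds whenever the Hessian has a negative eigenvalue throughout the interior, as is required in [9]. For each edge $e=[\mathbf{v},\mathbf{w}]$ we set

$$g_e(u)=(1+u^2)^d\ q\!\left(\frac{\mathbf{v}+u^2\mathbf{w}}{1+u^2}\right).$$

This is a polynomial in $u$ of degree at most $2d$. Its coefficients $g_{e,k}(\boldsymbol{\alpha},\gamma)$, $k=0,\ldots,2d$, are affine in $(\boldsymbol{\alpha},\gamma)$. Below, matrices of order $d+1$ are indexed by $0,\ldots,d$.

**Theorem 4.1** *Let $P\subset\mathbb{R}^2$ be a polytope, and let $f$ be a polynomial of degree at most $d$ satisfying Condition 1. Then, for every $\mathbf{x}_0\in P$,*

$$\begin{array}{rll} conv_{f,P}(\mathbf{x}_0)= & \max\ \gamma & \\ & g_{e,k}(\boldsymbol{\alpha},\gamma)=\sum_{i+j=k}Y^e_{ij} & \text{for all edges } e \text{ and } k=0,\ldots,2d\\ & \mathbf{Y}^e\in\mathcal{P}_{d+1} & \text{for all edges } e.\end{array} \tag{6}$$

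*Each optimal solution of this semidefinite problem defines a supporting hyperplane of the envelope at $\mathbf{x}_0$.*

**Proof.** We show that (1) and (6) have the same feasible pairs $(\boldsymbol{\alpha},\gamma)$. By Condition 1, every relevant face lies in an edge. So, by Lemma 2.1, $\ell\le f$ over $P$ if and only if $q\ge0$ over every edge. As $u$ ranges over $\mathbb{R}$, the point $(\mathbf{v}+u^2\mathbf{w})/(1+u^2)$ covers the edge $e$, except possibly for $\mathbf{w}$. By continuity, $q\ge0$ over $e$ if and only if $g_e\ge0$ over $\mathbb{R}$.

Let $\mathbf{m}(u)=(1,u,\ldots,u^d)^T$. The equations in (6) say that $g_e=\mathbf{m}^T\mathbf{Y}^e\mathbf{m}$, so the constraints imply $g_e\ge0$.

Conversely, every polynomial $g\ge0$ of degree at most $2d$ is a sum of squares of polynomials of degree at most $d$. This is clear for $d=0$. For $d\ge1$, $g$ is constant or tends to $+\infty$ in both directions, so it has a minimum point $s$. Since $g'(s)=0$,

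$$g(u)=g(s)+(u-s)^2\,\tilde g(u),$$

where $\tilde g$ is a polynomial of degree at most $2d-2$. We have $g(s)\ge0$, and $\tilde g\ge0$ by minimality and continuity, so the claim follows by induction. Thus $g_e\ge0$ implies $g_e=\sum_r(\mathbf{c}_r^T\mathbf{m})^2$ for some vectors $\mathbf{c}_r$, and we can take $\mathbf{Y}^e=\sum_r\mathbf{c}_r\mathbf{c}_r^T$. □

This contains Theorem 4.1 of [9], and the shorter proof does not force a larger problem. Since $g_e$ is even, we may replace $\mathbf{Y}^e$ with its average with the matrix $\big((-1)^{i+j}Y^e_{ij}\big)$. It then splits into two blocks, of orders $\lfloor d/2\rfloor+1$ and $\lceil d/2\rceil$. Moreover, on an edge along which $f$ is concave it suffices to impose $\ell\le f$ at the two endpoints.

## 5 Conclusions and future research

We have derived the copositive and semidefinite formulations of (1) by examining a minimum point three times. The second-order condition selects the faces, the tangent plane decomposes the matrix of a quadratic form, and division by a double root yields a sum of squares.

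In [9] it is asked under which more general conditions a semidefinite problem returns the value of the envelope. For quadratic forms, problem (5) does so with no condition at all, although its size depends on the number of faces in $\mathcal{F}$. For bivariate polynomials, Condition 1 is enough, but it cannot simply be dropped from Theorem 4.1. For $f=x_1^2+x_2^2$ over $[-1,1]^2$, the constant $\ell=1$ satisfies all the edge constraints without underestimating $f$. Polynomials of higher degree whose Hessian is positive definite somewhere in the interior need a different argument, and we have not treated them here.

## References

[1] K. M. Anstreicher, S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Mathematical Programming*, 124: 33-43 (2010)

[2] L. Brickman, L. Steinberg, On nonnegative polynomials, *The American Mathematical Monthly*, 69: 218-221 (1962)

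[3] M.-D. Choi, T.-Y. Lam, B. Reznick, Sums of squares of real polynomials, *Proceedings of Symposia in Pure Mathematics*, 58: 103-126 (1995)

[4] P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, *Proc. Cambridge Philos. Soc.*, 58: 17-25 (1962)

[5] Y. G. Gökmen, E. A. Yıldırım, On standard quadratic programs with exact and inexact doubly nonnegative relaxations, arXiv:2002.12659 (2020)

[6] A. Göß, J. Krause, M. Kuchlbauer, T. Kuen, On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826 (2026)

[7] A. Khajavirad, N. V. Sahinidis, Convex envelopes generated from finitely many compact convex sets, *Mathematical Programming*, 137: 371-408 (2013)

[8] R. Laraki, On the regularity of the convexification operator on a compact set, *Journal of Convex Analysis*, 11: 209-234 (2004)

[9] M. Locatelli, Convex envelopes for quadratic and polynomial functions over polytopes, *Optimization Online*, preprint 2788 (2010)

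[10] M. Locatelli, F. Schoen, On convex envelopes for bivariate functions over polytopes, *Mathematical Programming*, 144: 65-91 (2014)

[11] G. P. McCormick, Computability of global solutions to factorable nonconvex programs – Part I – Convex underestimating problems, *Mathematical Programming*, 10: 147-175 (1976)

[12] V. Powers, B. Reznick, Polynomials that are positive on an interval, *Transactions of the American Mathematical Society*, 352: 4677-4692 (2000)

[13] A. Santana, S. S. Dey, The convex hull of a quadratic constraint over a polytope, *SIAM Journal on Optimization*, 30: 2983-2997 (2020); arXiv:1812.10160

[14] Y. Zhang, Y. Ouyang, B. Yang, Quadratic convexification of a square truncated by a hyperbola, arXiv:2608.26639 (2026)
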